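\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}

\title{\Large\bfseries Gluing the Missing Corner:\\ A Short Proof of When Sharp Causal Bounds Compose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several environments may share one joint law of binary potential outcomes while each has its own limits on selection into treatment. Qi and Xiong proved that subtracting the sharp bounds on the two means is always sharp for the average treatment effect exactly when these limits agree. We give a shorter proof of their full theorem. When the limits agree, a coupling joins the control half of one model to the treated half of another. When they differ, an explicit model and a four-term identity exclude the required corner. The statement about outcome-specific limits follows from the first argument. The proof never computes the identified region, invokes no earlier identification result, and also allows the limits zero and one.
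\end{abstract}

\section{Introduction}
Suppose a treatment is studied at several sites. Each site records who was treated and who recovered, but nobody is seen both with and without treatment. The records then give only a range for the recovery rate under treatment, and another range for the rate under control \cite{manski}. The quantity of interest is the difference between these rates, the average treatment effect (ATE).

Subtracting one range from the other always gives valid bounds on the ATE. For the upper bound to be \emph{sharp}, the highest treated rate and the lowest control rate must occur in the same model. In the plane of mean pairs, this combination is a corner of the rectangle spanned by the two ranges. When is that corner attainable?

Qi and Xiong \cite{qx} answered this question for environments that share a joint potential-outcome law and bound the probability of treatment given both potential outcomes. Subtraction is sharp for all data precisely when every environment has the same bounds. Their proof, the only earlier one we know, starts by describing the whole attainable region. At fixed means, it computes the interval that each environment allows for the remaining parameter of the joint law. Both directions are then read from comparisons between the endpoints of these intervals.

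Our proof does without that description. We represent selection in each environment by a hidden binary switch. With common bounds, the data prescribe a joint law for any two switches that suits every attainable mean. Given the switches, the two potential outcomes can be drawn from different models. With unequal bounds, the converse takes one example and one inequality. Section~\ref{sec:main} states the theorem and introduces the switches. Appendices~\ref{app:aligned}--\ref{app:weak} complete the proof, and Appendix~\ref{app:prior} credits the ideas it draws on.

\section{Shared response laws and the subtraction question}
\subsection{Designs, tables and models}
Treatment $A$ and the potential outcomes $Y(0),Y(1)$ are binary, and we observe $A$ and $Y=Y(A)$. The \emph{response type} $T=(Y(0),Y(1))$ takes values $t=t_0t_1$, listed in the order $00,01,10,11$. There are $K$ environments. A \emph{design} assigns to environment $e$ a propensity $\pi_e$ and an \emph{envelope} $[\ell_e,u_e]$. It is \emph{aligned} if all the envelopes are equal.

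The data are tables $p_e(a,y)=\Pr_e(A=a,Y=y)$ with $p_e(1,0)+p_e(1,1)=\pi_e$. A \emph{model} for $p=(p_e)_e$ consists of one law $q$ of $T$ and treated masses $z_e(t)=\Pr_e(A=1,T=t)$ such that, for all $e$ and $y$,
\begin{gather}
 \ell_eq\le z_e\le u_eq,\label{eq:env}\\
 p_e(0,y)=\sum_{t:\,t_0=y}\{q(t)-z_e(t)\},\qquad
 p_e(1,y)=\sum_{t:\,t_1=y}z_e(t).\label{eq:obs}
\end{gather}
The tables are \emph{compatible} if they have a model. The \emph{outcome-specific} version of the problem keeps \eqref{eq:obs} and replaces \eqref{eq:env} by $0\le z_e\le q$ and
\begin{equation}\label{eq:weak}
 \ell_e\Pr(Y(a)=y)\le \Pr\nolimits_e(A=1,Y(a)=y)\le u_e\Pr(Y(a)=y),\qquad a,y\in\{0,1\}.
\end{equation}

\subsection{Separate extremes and joint extremes}
Put $m_a=\E[Y(a)]$, and let $P(p)$ be the set of pairs $m=(m_0,m_1)$ attained by models for $p$. It is a linear image of a polytope, hence compact and convex. Let $[L_a,U_a]$ be its projection on coordinate $a$. The sharp ATE range, the range given by subtraction, and the gap between their upper ends are
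\[
 I(p)=\{m_1-m_0:m\in P(p)\},\qquad B(p)=[L_1-U_0,\,U_1-L_0],\qquad G(p)=U_1-L_0-\max I(p).
\]
Thus $G(p)>0$ exactly when $(L_0,U_1)\notin P(p)$. A \emph{rectangle} is a product of two closed intervals, either of which may be a point. If $P(p)$ is a rectangle, then $I(p)=B(p)$, and this equality forces $G(p)=0$.

\section{When the two extremes can be combined}\label{sec:main}

\begin{theorem}[Qi and Xiong {\cite[Theorem 1]{qx}}]\label{thm:main}
Fix $K\ge2$ and a design with $0\le\ell_e<\pi_e<u_e\le1$ for every $e$.
\begin{enumerate}
\item[(a)] If the design is aligned, then $P(p)$ is a rectangle for every compatible $p$.
\item[(b)] If it is not aligned, then some compatible $p$ with the prescribed propensities has all cells positive and $G(p)>0$.
\item[(c)] In the outcome-specific version, the mean region is a rectangle for every compatible $p$, whether or not the design is aligned.
\end{enumerate}
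In particular, three conditions are equivalent: the design is aligned; $P(p)$ is a rectangle for all compatible $p$; and $I(p)=B(p)$ for all compatible $p$.
\end{theorem}

The equivalence follows from (a), (b) and the last sentence of Section~2. The original statement assumes $\ell_e>0$ and $u_e<1$. Dropping these assumptions costs nothing here, and it lets us deduce (c) from (a).

\subsection{Why each equation sees only one potential outcome}\label{sec:switch}
Define
\[
 D_e=u_e-\ell_e,\qquad \omega_e=\frac{\pi_e-\ell_e}{D_e}\in(0,1),\qquad x_e=\frac{z_e-\ell_eq}{D_e}.
\]
Condition \eqref{eq:env} says that $0\le x_e\le q$. We may therefore write $x_e(t)=\Pr(S_e=1,T=t)$ for a binary \emph{switch} $S_e$. A unit is treated with probability $u_e$ when $S_e=1$, and with probability $\ell_e$ otherwise. Substituting $z_e=\ell_eq+D_ex_e$ turns \eqref{eq:obs} into
\begin{equation}\label{eq:switch}
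\begin{aligned}
 D_e\Pr(S_e=1,Y(0)=y)&=(1-\ell_e)\Pr(Y(0)=y)-p_e(0,y),\\
 D_e\Pr(S_e=1,Y(1)=y)&=p_e(1,y)-\ell_e\Pr(Y(1)=y).
\end{aligned}
\end{equation}
Summing either line over $y$ gives $\Pr(S_e=1)=\omega_e$.

Any joint law of $T$ and the switches that satisfies \eqref{eq:switch} defines a model. Every model arises this way, because the switches can be drawn independently given $T$. The first line of \eqref{eq:switch} constrains only the law of $(S_e,Y(0))$, and the second only the law of $(S_e,Y(1))$.

\subsection{Alignment lets two models exchange a mean}
Take two environments $e,f$ and two models. We would like to keep $(S_e,S_f,Y(0))$ from the first model and $(S_e,S_f,Y(1))$ from the second. The only obstacle is that the models may give the switches different probabilities of disagreeing. Under alignment, the data supply a common level to which both probabilities can be lowered. Appendix~\ref{app:aligned} carries out this step and then passes from pairs to all $K$ environments.

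\subsection{A mismatch tilts an edge of the region}
For the converse, we send the types $00,11$ to opposite ends of one envelope and the types $01,10$ to opposite ends of another. The sum of the four vanishing slacks depends only on the data and the means. A mismatch makes its zero set a line of positive slope. Both means can rise together along this line, but the corner $(L_0,U_1)$ lies beyond it. Appendix~\ref{app:mismatch} gives the proof.

\subsection{Checking one mismatch by hand}
Take envelopes $[1/3,2/3]$ and $[1/4,3/4]$, with both propensities $1/2$. The construction in Appendix~\ref{app:mismatch} gives the tables
\[
 p_e=\frac1{24}\begin{pmatrix}5&7\\7&5\end{pmatrix},\qquad
 p_f=\frac1{16}\begin{pmatrix}3&5\\3&5\end{pmatrix},
\]
with rows $A=0,1$ and columns $Y=0,1$. It also gives the valid inequality $m_1\le5m_0-2$ and a first model with means $(1/2,1/2)$. A second model is
\[
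 q=\tfrac1{80}(23,16,12,29),\qquad z_e=\tfrac1{240}(46,21,24,29),\qquad z_f=\tfrac1{80}(12,12,3,13),
\]
with means $(41/80,9/16)$. Hence $L_0\le1/2$ and $U_1\ge9/16$, although $m_0\le1/2$ forces $m_1\le1/2$.

\appendix
\section{A common envelope makes the region a rectangle}\label{app:aligned}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $m,m'\in P(p)$. We show that $(m_0,m_1')\in P(p)$, so that $P(p)$ is the product of its projections. Write $D$ for the common width of the envelopes.

\emph{Two environments.} Fix $e\ne f$. Subtracting their equations \eqref{eq:switch} cancels the unknown law of $Y(a)$. So the number
\[
 d_a=\sum_y\bigl|\Pr(S_e=1,Y(a)=y)-\Pr(S_f=1,Y(a)=y)\bigr|
    =\frac1D\sum_y|p_e(a,y)-p_f(a,y)|
\]
is the same in every model. The term for $y$ in the first sum is at most $\Pr(S_e\ne S_f,Y(a)=y)$. Every model therefore has
\[
 \Pr(S_e\ne S_f)\ge d:=\max(d_0,d_1).
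\]

Take the law of $(S_e,S_f,Y(0))$ in a model with means $m$. Redraw both switches from a single uniform variable $V$, independent of $Y(0)$, by setting
\[
 \widetilde S_g=\mathbf 1\{V\le\Pr(S_g=1\mid Y(0))\},\qquad g=e,f.
\]
This preserves the laws of $(S_e,Y(0))$ and $(S_f,Y(0))$, and makes the probability of disagreement $d_0$. Since $d_0\le d\le\Pr(S_e\ne S_f)$, some mixture of the old and new triples disagrees with probability exactly $d$. Adjust $(S_e,S_f,Y(1))$ from a model with means $m'$ in the same way.

The two adjusted triples give $(S_e,S_f)$ the same law, since that law is determined by $\omega_e$, $\omega_f$ and $d$. Draw the switches from it. Given the switches, draw $Y(0)$ according to the first triple and $Y(1)$ according to the second. The result has means $(m_0,m_1')$ and satisfies \eqref{eq:switch} for both $e$ and $f$.

\emph{All environments.} A law $q$ with means $(m_0,m_1')$ is an affine function of $c=q(11)$. Let $J_e$ be the set of $c$ for which this $q$ admits a $z_e$ satisfying \eqref{eq:env} and \eqref{eq:obs}. It is a projection of a polytope, hence a compact interval. We have just shown that any two of these intervals meet. The largest of their left endpoints therefore lies in all of them. The corresponding $q$ fits every environment, so $(m_0,m_1')\in P(p)$.
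\end{proof}

\section{Unequal envelopes remove the upper corner}\label{app:mismatch}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Choosing two environments.} The ratios $\ell_g/D_g$ and $(1-u_g)/D_g$ sum to $1/D_g-1$, so together they determine the envelope. One of them must therefore vary with $g$. Relabeling $(A,Y)$ as $(1-A,1-Y)$ sends $(\ell_g,\pi_g,u_g)$ to $(1-u_g,1-\pi_g,1-\ell_g)$ and exchanges the two ratios. It also permutes the cells of each table and sends $(m_0,m_1)$ to $(1-m_1,1-m_0)$, which preserves $G$. So we may assume that
\[
 \beta:=\ell_e/D_e-\ell_f/D_f>0\quad\text{for some }e,f.
\]

\emph{The tables.} Define a model by
\[
\begin{array}{l|cccc}
 t&00&01&10&11\\\hline
 2q^*&\omega_e&\omega_f&1-\omega_f&1-\omega_e\\
 x_e^*/q^*&1&\omega_e&\omega_e&0\\
 x_f^*/q^*&\omega_f&1&0&\omega_f\\
 x_g^*/q^*\quad(g\ne e,f)&\omega_g&\omega_g&\omega_g&\omega_g
\end{array}
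\]
Let $m^*$ be its means and $p$ its tables. Each $x_g^*$, including $x_e^*$ and $x_f^*$, has total mass $\omega_g$, so the propensities are the prescribed ones. Each observed cell draws on one type from $\{00,11\}$ and one from $\{01,10\}$. At least one of these two types is treated with probability $\pi_g\in(0,1)$, and $q^*>0$. Hence all cells are positive.

\emph{A valid inequality.} For these tables, \eqref{eq:switch} says that the $2\times2$ array $x_g$ has total $\omega_g$ and margins
\begin{equation}\label{eq:margins}
 x_g(10)+x_g(11)=R_g:=\frac{(1-\ell_g)m_0-p_g(0,1)}{D_g},\qquad
 x_g(01)+x_g(11)=C_g:=\frac{p_g(1,1)-\ell_gm_1}{D_g}.
\end{equation}
Thus $x_e(11)-x_e(00)=R_e+C_e-\omega_e$ and $x_f(10)-x_f(01)=R_f-C_f$. Adding these to $q(00)+q(01)=1-m_0$ gives
\begin{equation}\label{eq:identity}
\begin{split}
 \Phi(m)&:=1-m_0+(R_e+C_e-\omega_e)+(R_f-C_f)\\
 &\phantom{:}=\{q(00)-x_e(00)\}+x_e(11)+\{q(01)-x_f(01)\}+x_f(10).
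\end{split}
\end{equation}
This identity uses only totals and margins. In any model the last four terms are nonnegative, so $\Phi\ge0$ on $P(p)$. All four vanish in the starred model. Reading the slopes from \eqref{eq:margins},
\[
 \Phi(m)=\alpha(m_0-m_0^*)-\beta(m_1-m_1^*),\qquad
 \alpha=\frac{1-\ell_e}{D_e}+\frac{1-\ell_f}{D_f}-1\ge1.
\]

\emph{A second model.} Put $m=m^*+s(\beta,\alpha)$, so that $\Phi(m)=0$. A real $2\times2$ array is determined, affinely, by its total, its margins and any one cell. Give each $x_g$ total $\omega_g$ and the margins \eqref{eq:margins} at $m$, holding one cell at its starred value: cell $10$ for $g=f$, and cell $11$ for every other $g$. Then give $q$ total one, means $m$, and $q(00)=x_e(00)$. These arrays are continuous in $s$ and equal the starred arrays at $s=0$.

Three of the four terms in \eqref{eq:identity} vanish by construction, so the fourth vanishes too. All the other inequalities $0\le x_g(t)\le q(t)$ are strict at $s=0$, and so they hold for small $s>0$. This gives a model for $p$ with $m_1>m_1^*$.

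Consequently $U_1>m_1^*$ and $L_0\le m_0^*$, whence $\Phi(L_0,U_1)<0$. The corner is not in $P(p)$, and $G(p)>0$.
\end{proof}

\section{Outcome-specific limits keep the rectangle}\label{app:weak}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
An outcome-specific model is a model for the common envelope $[0,1]$ that also satisfies \eqref{eq:weak}. By part (a), the mean region for this envelope is a rectangle. For this envelope $x_e=z_e$, so the switch is the treatment itself. Then \eqref{eq:switch} expresses $\Pr_e(A=1,Y(a)=y)$ as an affine function of $m_a$ alone. Each inequality in \eqref{eq:weak} is therefore a linear restriction on a single mean. Imposing such restrictions on a rectangle leaves a rectangle, which is nonempty by compatibility.
\end{proof}

\section{Scope and earlier work}\label{app:prior}
\subsection{What is kept from the original proof}
Theorem~\ref{thm:main} is due to Qi and Xiong \cite{qx}, and four ingredients above come from their paper. Our $x_e$ is their high-score group. They also use $q(11)$ as the coordinate left free by the means. Their converse also makes a sloping inequality tight with endpoint scores and moves along it. Finally, they also reduce the outcome-specific case to the envelope $[0,1]$.

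The exchange argument of Appendix~\ref{app:aligned} replaces their local rectangles, sums of Fr\'echet intervals, four affine pieces and cross-environment comparisons. It also covers $[0,1]$, for which they make a second calculation. Their converse needs this description of the region, an auxiliary small parameter, two score patterns, and a check that exactly one comparison is active. Appendix~\ref{app:mismatch} is independent of Appendix~\ref{app:aligned} and uses one score pattern and the identity \eqref{eq:identity}. Their longer route also yields closed-form endpoints and supports their stability and drift results. Those are separate statements, which we do not reprove.

\subsection{Related arguments}
Simultaneous attainment in a single environment is shown in \cite{dg,mpr}. The envelope $[0,1]$ gives the binary instrumental-variable model \cite{bp}. Its rectangularity was noted by Dawid \cite{dawid} for two instrument levels. Richardson and Robins \cite{rr} proved it for any number of levels by Fourier--Motzkin elimination of $q(11)$.

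In that model, the pair $(S_e,S_f)$ is a compliance type, and lowering its disagreement means lowering the share of defiers. Analyzing a binary instrument through the shares of these types is well established \cite{rr10,hlm,kitagawa}, and our two-environment step adapts that idea to a general common envelope.

The probabilistic tools are classical. The redraw is a maximal coupling \cite{lindvall}, and the passage to $K$ environments is Helly's theorem on the line. Joining two triples along a shared pair is the device in Fine's theorem on Bell inequalities \cite{fine}. The inequality $\Phi\ge0$ is a Clauser--Horne inequality \cite{ch} for the pairs $(S_e,S_f)$ and $(Y(0),Y(1))$; see \cite{vh} for the relation between Bell and instrumental inequalities. Each of these facts is proved above in the form in which it is used.

\end{document}
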